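\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}

\title{A Short Self-Contained Proof of the Regret Bound for\\ Multidimensional Preference-Guided Online Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Multidimensional preference-guided online direct preference optimization} (MPG-DPO) saves preference queries by discarding responses that appear dominated under a learned preference cone. \citet{zhang2026} proved that, with high probability, only $O(\log^2T)$ of its first $T$ queries involve a dominated response. But their proof imports the self-normalized inequality for vector-valued martingales and then builds a matrix confidence bound on top of it. In this paper, we prove the same theorem from first principles in about a page. Specifically, we reduce every wasted query to the error of a single score coordinate, and we control all coordinates with one supermartingale, the integral of the exponentiated ridge loss. The tools are classical, and the argument needs no imported confidence bound, no bias--noise decomposition and no union bound. It lowers the leading constant from $12$ to $8$, and a few more lines improve the rate to $O(\log T\log\log T)$.
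\end{abstract}

\section{Introduction}

Online preference alignment trains a \emph{large language model} (LLM) on comparisons between its own responses \citep{rafailov2023,guo2024}. Each comparison is expensive, so a learner should avoid asking about responses that the user's earlier answers already rule out. MPG-DPO \citep{zhang2026} does this by predicting several scores for each response and filtering the candidates with a preference cone. Its main guarantee bounds the number of queries in which a dominated response passes the filter.

The existing proof has two layers. The first is the self-normalized inequality of \citet[Theorem~1]{abbasi2011}, which is cited and which controls a weighted sum of noise terms. The second consists of three lemmas that turn this control into a regret bound. They take a union bound over score coordinates, separate the ridge error into noise and bias, recombine the coordinates in Frobenius norm, validate the filter in every preference direction, and sum the feature uncertainties.

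This analysis establishes more than the guarantee uses. For example, it certifies the filter's intervals, although the guarantee only needs them not to be too wide. This leads us to ask: \emph{how short can the proof be when the probabilistic work is included?}

In this paper, we give a complete proof based on two observations. First, the preference gap is normalized by the $\ell_1$ norm of the preference direction, so only the worst \emph{single coordinate} of the estimate matters. Second, that error is an excess ridge loss, so integrating the exponentiated loss bounds it directly, with the bias already included. The integral also produces the determinant that pays for the wasted queries.

Our contribution is this reduction and the resulting short proof, and we claim no new concentration inequality. We keep the outline of \citet{zhang2026}, in which an error bound forces wasted queries to be informative. The integral is the method of mixtures in the form used by \citet{flynn2023} and \citet{kirschner2025}, and we carry it out in full.

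\section{Preliminaries}

In this section, we recall the parts of the setting of \citet{zhang2026} that enter the theorem.

\subsection{Online Preference Alignment}

At round $t$, the current policy produces a pool of $N$ responses to a prompt. The learner queries a pair $B_t\subseteq[N]$, observes its scores and a preference label, and updates the policy and the cone. The analysis does not depend on how these two updates are made. We write $\|v\|_A=\sqrt{v^\top Av}$, and $x[c]$ for coordinate $c$ of $x$.

\subsection{Preference Cone}

In this part, we define the responses that should not be queried. Before query $t$, the learner holds a matrix $\W_{t-1}$ with at least one row, and each row $\w^\top$ satisfies $\|\w\|_2=1$. Response $i$ has a latent score vector $\mu_{t,i}\in[0,1]^d$.

\begin{definition}[Cone Dominance]
Let $C_{t-1}=\{x\in\R^d:\W_{t-1}x\ge0\}$. Response $j$ \emph{dominates} response $i$ if $\W_{t-1}(\mu_{t,j}-\mu_{t,i})$ is nonnegative and nonzero. The undominated responses of the current pool form the set $P^*_{C_{t-1}}$, and $\mathcal D_t(i)$ consists of its members that dominate $i$.
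\end{definition}

\begin{assumption}[Preference Gap]\label{ass:gap}
There is $\Delta>0$ such that, for all $t$ and all $i\notin P^*_{C_{t-1}}$, the set $\mathcal D_t(i)$ is nonempty and
\[
\Delta_{t,i}=\max_{j\in\mathcal D_t(i)}\ \min_{\w^\top\text{ a row of }\W_{t-1}}\frac{\w^\top(\mu_{t,j}-\mu_{t,i})}{\|\w\|_1}\ \ge\ \Delta .
\]
\end{assumption}

\citet{zhang2026} write the denominator as $\sum_c\max(0,\w[c])-\sum_c\min(0,\w[c])$, which equals $\|\w\|_1$.

\section{Our Approach}

In this section, we state the score model and the filter, construct the potential behind our proof, and then give the guarantees.

\subsection{Problem Formulation}

\textbf{Multidimensional score.} Response $i$ has a feature vector $\phi_{t,i}\in\R^p$ with $\|\phi_{t,i}\|_2\le1$. Its latent score is $\mu_{t,i}=\theta^{*\top}\phi_{t,i}$, where $\theta^*\in\R^{p\times d}$ is fixed and $\|\theta^*\|_F\le S$. Querying it reveals $z_{t,i}=\mu_{t,i}+\varepsilon_{t,i}$.

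Let $\F_t$ be the history just before the scores of round $t$ are revealed, including the pool and $B_t$. The noise is $\sigma_z$-sub-Gaussian with $\sigma_z\ge0$: for each $c\in[d]$ and all $\F_t$-measurable reals $h_i$,
\begin{equation}\label{eq:noise}
\E\Big[\exp\Big(\sum_{i\in B_t}h_i\,\varepsilon_{t,i}[c]\Big)\,\Big|\,\F_t\Big]\le\exp\Big(\frac{\sigma_z^2}{2}\sum_{i\in B_t}h_i^2\Big).
\end{equation}
The original proof reveals the two score vectors one after the other, each conditionally sub-Gaussian given its past, and conditioning twice gives~\eqref{eq:noise}. Remark~\ref{rem:dependent} covers arbitrary dependence within the pair.

\textbf{Response filter.} For $\lambda\ge1$ and $\delta\in(0,1)$, MPG-DPO computes
\begin{gather*}
V_t=\lambda I_p+\sum_{s<t}\sum_{i\in B_s}\phi_{s,i}\phi_{s,i}^\top,\qquad
\widehat\theta_t=V_t^{-1}\sum_{s<t}\sum_{i\in B_s}\phi_{s,i}z_{s,i}^\top,\\
\gamma_t=\log\det(V_t/\lambda),\qquad
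\alpha_t=\sqrt\lambda S+\sigma_z\sqrt{d\big(2\log(d/\delta)+\gamma_t\big)} .
\end{gather*}
It discards $i$ when some $j\ne i$ has a positive lower confidence bound over $i$ along every row of $\W_{t-1}$. It then chooses $B_t$ among the survivors. Thus, for every $i\in B_t$ and $j\neq i$, some row $\w^\top$ of $\W_{t-1}$ satisfies
\begin{equation}\label{eq:filter}
\w^\top\widehat\theta_t^\top v\le\alpha_t\|v\|_{V_t^{-1}},\qquad\text{where }v=\phi_{t,j}-\phi_{t,i}.
\end{equation}
This is the only property of the selection rule that we use.

\textbf{Performance measure.} Call round $t$ \emph{wasted} if $B_t\not\subseteq P^*_{C_{t-1}}$, and let $R_T$ count the wasted rounds up to $T$. For all choices $a_t\in B_t$,
\[
\operatorname{Regret}^{01}(T)=\sum_{t=1}^T\mathbb I\{a_t\notin P^*_{C_{t-1}}\}\le R_T ,
\]
so it suffices to bound $R_T$. If the run ends, we freeze all processes at that time.

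\subsection{Potential Construction}

In this part, we define the one random process that the proof tracks. Let $\theta_c^*$ and $\widehat\theta_{t,c}$ be the $c$-th columns of $\theta^*$ and $\widehat\theta_t$. The column $\widehat\theta_{t,c}$ minimizes the ridge loss
\[
L_{t,c}(u)=\lambda\|u\|_2^2+\sum_{s<t}\sum_{i\in B_s}\big(z_{s,i}[c]-u^\top\phi_{s,i}\big)^2,\qquad u\in\R^p .
\]
This is a quadratic with Hessian $2V_t$, so
\begin{equation}\label{eq:square}
L_{t,c}(u)=L_{t,c}(\widehat\theta_{t,c})+\|u-\widehat\theta_{t,c}\|_{V_t}^2 .
\end{equation}
For $\sigma_z>0$, we define
\begin{equation}\label{eq:potential}
Z_t=e^{-\gamma_t/2}\sum_{c=1}^d\exp\Big(\frac{\|\theta^*_c-\widehat\theta_{t,c}\|_{V_t}^2}{2\sigma_z^2}\Big).
\end{equation}
Up to a constant, summand $c$ is the area under the bell curve $u\mapsto\exp\big([L_{t,c}(\theta_c^*)-L_{t,c}(u)]/2\sigma_z^2\big)$. The estimation error sets the height of the bell, and $\gamma_t$ sets its width. The area does not grow in expectation, so a bell can become tall only by becoming narrow. Each wasted query narrows the bells, and bounded features limit how narrow they can get.

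\subsection{Theoretical Analysis}

In this part, we state the guarantees under the second assumption of \citet{zhang2026}.

\begin{assumption}[Coverage]\label{ass:cover}
Put $q_t=\sum_{i\in B_t}\|\phi_{t,i}\|_{V_t^{-1}}^2$. There is $\kappa>0$ such that, for all $t$ and all $i\in B_t\setminus P^*_{C_{t-1}}$, some $j\in\mathcal D_t(i)$ attaining $\Delta_{t,i}$ has $\|\phi_{t,j}-\phi_{t,i}\|_{V_t^{-1}}^2\le\kappa q_t$.
\end{assumption}

The following is Theorem~1 of \citet{zhang2026}, with $8$ in place of their constant $12$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:gap} and~\ref{ass:cover} hold, $\lambda\ge1$ and $\delta\in(0,1)$. On an event of probability at least $1-\delta$, for every number $T\ge1$ of queries made and all choices $a_t\in B_t$,
\[
\operatorname{Regret}^{01}(T)\le R_T\le\frac{8\bar\alpha_T^2\kappa p}{\Delta^2}\log\Big(1+\frac{2T}{\lambda p}\Big),
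\]
where $\bar\alpha_T=\sqrt\lambda S+\sigma_z\sqrt{d\big(2\log\frac d\delta+p\log(1+\frac{2T}{\lambda p})\big)}$.
\end{theorem}

\begin{remark}
The original proof reaches its confidence bound through the self-normalized theorem, a union bound, a bias--noise decomposition and a Frobenius-norm estimate. The process $Z_t$ replaces all four. Its initial value accounts for the bias, and its sum over $c$ accounts for the coordinates. We also never show that the filter's intervals are valid. The proof applies unchanged if $\alpha_t$ in~\eqref{eq:filter} is replaced by any smaller multiplier, including zero.
\end{remark}

Appendix~\ref{app:proof} contains the proof. Applying its determinant step to the wasted rounds alone improves the count $T-O(\log^2T)$ in Proposition~1 of \citet{zhang2026}.

\begin{proposition}[Fewer wasted queries]\label{prop:count}
Fix the problem parameters and $\delta$. On the event of Theorem~\ref{thm:main}, at least $T-O(\log T\log\log T)$ of the first $T$ queries compare two undominated responses.
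\end{proposition}

\section{Related Work}

This section identifies the sources of the ideas that we use.

\textbf{Learning with preference cones.} The algorithm, the two assumptions and the theorem are due to \citet{zhang2026}, whose proof is the only earlier one that we know of. The normalized preference gap comes from \citet{ma2026}, who study a fixed cone and take a union bound over its directions. Treating the objectives one at a time is also familiar in multi-objective bandits \citep{lu2019}. Here the $\ell_1$ normalization lets one coordinatewise bound serve every cone that the learner may produce.

\textbf{Mixture martingales.} The method of mixtures goes back to \citet{robbins1970}; see \citet{pena2009}. \citet{abbasi2011} apply it to the noise sum and treat the ridge bias afterwards. \citet{flynn2023} and \citet{kirschner2025} instead mix the squared loss or the likelihood, which gives a radius of the form~\eqref{eq:radius} for a single regression. Each summand of $Z_t$ is a constant multiple of the prior--posterior ratio of \citet{waudby2020} for a Gaussian model. Lemma~\ref{lem:potential} is this known argument, written with Lebesgue measure and summed over coordinates.

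\textbf{Elliptical potentials.} Charging feature uncertainty to a log-determinant is standard \citep{dani2008,abbasi2011}. Restricting the determinant to the rounds being counted is the idea of the elliptical potential count lemma \citep[Exercise~19.3]{lattimore2020}, developed further by \citet{kim2022} and \citet{gales2022}. We borrow it for Proposition~\ref{prop:count}.

\section{Conclusion}

In this paper, we gave a short and self-contained proof of the regret bound for MPG-DPO. A wasted query involves only the worst score coordinate, one integral controls every coordinate, and the determinant in that integral counts the wasted queries. The proof improves the constant and extends to a better rate. As in the original analysis, dominance is measured against the learned cone, and coverage remains an assumption.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

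We write $\sigma=\sigma_z$ and $e_t=\max_c\|\theta_c^*-\widehat\theta_{t,c}\|_{V_t}$. The only probabilistic tool is the inequality of \citet{ville1939}: a nonnegative supermartingale with constant initial value $Z_1>0$ ever exceeds $Z_1/\delta$ with probability at most $\delta$. This is Markov's inequality for the process stopped at its first crossing.

\subsection{Technical Lemma}

\begin{lemma}\label{lem:potential}
For $\sigma>0$, the process $Z_t$ in~\eqref{eq:potential} is a supermartingale with respect to $(\F_t)$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:potential}.}
Let $X_{t,c}(u)=\exp\big([L_{t,c}(\theta_c^*)-L_{t,c}(u)]/2\sigma^2\big)$. By~\eqref{eq:square}, the difference in brackets is $\|\theta_c^*-\widehat\theta_{t,c}\|_{V_t}^2-\|u-\widehat\theta_{t,c}\|_{V_t}^2$. The Gaussian integral therefore gives
\[
\sum_{c=1}^d\int_{\R^p}X_{t,c}(u)\,du=(2\pi\sigma^2/\lambda)^{p/2}Z_t .
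\]
Fix $c$ and $u$, and put $h_i=(u-\theta_c^*)^\top\phi_{t,i}$. The new residuals of $\theta_c^*$ and $u$ are $\varepsilon_{t,i}[c]$ and $\varepsilon_{t,i}[c]-h_i$, so
\[
X_{t+1,c}(u)=X_{t,c}(u)\exp\Big(\sum_{i\in B_t}\frac{2h_i\varepsilon_{t,i}[c]-h_i^2}{2\sigma^2}\Big).
\]
By~\eqref{eq:noise} with multipliers $h_i/\sigma^2$, the last factor has conditional mean at most one. Integrating over $u$ by Tonelli's theorem and summing over $c$ gives $\E[Z_{t+1}\mid\F_t]\le Z_t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\widehat\theta_1=0$ and $V_1=\lambda I_p$, we have $Z_1\le d\,e^{\lambda S^2/2\sigma^2}$ when $\sigma>0$. With probability at least $1-\delta$, we have $Z_t\le Z_1/\delta$ for all $t$. Keeping the largest summand of $Z_t$ and taking logarithms yields
\begin{equation}\label{eq:radius}
e_t^2\le\lambda S^2+\sigma^2\big(2\log(d/\delta)+\gamma_t\big)\le\alpha_t^2\qquad\text{for all }t .
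\end{equation}
When $\sigma=0$, the noise vanishes almost surely, and~\eqref{eq:square} gives $e_t^2\le\max_cL_{t,c}(\theta^*_c)\le\lambda S^2$, so~\eqref{eq:radius} still holds. The rest of the proof is deterministic.

In a wasted round, take a dominated $i\in B_t$, the response $j$ from Assumption~\ref{ass:cover}, and $\w$ and $v$ from~\eqref{eq:filter}. By Cauchy--Schwarz, each coordinate of $(\theta^*-\widehat\theta_t)^\top v$ has absolute value at most $e_t\|v\|_{V_t^{-1}}$. Assumption~\ref{ass:gap} and~\eqref{eq:filter} then give
\[
\Delta\|\w\|_1\le\w^\top(\theta^*-\widehat\theta_t)^\top v+\w^\top\widehat\theta_t^\top v\le\big(\|\w\|_1e_t+\alpha_t\big)\|v\|_{V_t^{-1}} .
\]
Since $\|\w\|_1\ge\|\w\|_2=1$, coverage and~\eqref{eq:radius} imply
\begin{equation}\label{eq:wasted}
\Delta^2\le(e_t+\alpha_t)^2\kappa q_t\le4\alpha_t^2\kappa q_t\qquad\text{in every wasted round.}
\end{equation}

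In any round, let $\Phi_t\in\R^{p\times2}$ hold the queried features, so that $V_{t+1}=V_t+\Phi_t\Phi_t^\top$. The $2\times2$ matrix $G_t=\Phi_t^\top V_t^{-1}\Phi_t$ is positive semidefinite with trace $q_t\le2/\lambda\le2$. Using $\det(I+AB)=\det(I+BA)$ and $1+x\ge e^{x/2}$ on $[0,2]$,
\[
e^{\gamma_{t+1}-\gamma_t}=\det(I_2+G_t)=1+q_t+\det G_t\ge e^{q_t/2}.
\]
Telescoping, and applying the AM--GM inequality to the eigenvalues of $V_{T+1}/\lambda$, whose sum is at most $p+2T/\lambda$, we obtain
\begin{equation}\label{eq:det}
\frac12\sum_{t=1}^Tq_t\le\gamma_{T+1}\le p\log\Big(1+\frac{2T}{\lambda p}\Big).
\end{equation}
As $\gamma_t$ is nondecreasing, this also shows $\alpha_t\le\bar\alpha_T$ for $t\le T$. Summing~\eqref{eq:wasted} over the wasted rounds gives
\[
R_T\Delta^2\le4\bar\alpha_T^2\kappa\sum_{t=1}^Tq_t\le8\bar\alpha_T^2\kappa p\log\Big(1+\frac{2T}{\lambda p}\Big).
\]
The event~\eqref{eq:radius} depends on neither $T$ nor the choices $a_t$, so the theorem follows. \qed

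\begin{remark}[Dependence within a pair]\label{rem:dependent}
Suppose only that each scalar $\varepsilon_{t,i}[c]$ is $\sigma_z$-sub-Gaussian given $\F_t$. Cauchy--Schwarz gives~\eqref{eq:noise} with $2\sigma_z^2$ in place of $\sigma_z^2$. Making the same substitution in $Z_t$, with the algorithm unchanged, yields $e_t\le\sqrt2\,\alpha_t$. By the first inequality in~\eqref{eq:wasted}, the constant $8$ becomes $2(1+\sqrt2)^2<12$. The original bound therefore holds under this weaker noise assumption too.
\end{remark}

\subsection{Full Statement and Proof of Proposition~\ref{prop:count}}

In this part, we prove the following explicit form. With $A_T=16\bar\alpha_T^2\kappa/(\lambda\Delta^2)$, on the event of Theorem~\ref{thm:main},
\begin{equation}\label{eq:count}
R_T\le\lambda p\,A_T\log(1+A_T)\qquad\text{for every number $T$ of queries made.}
\end{equation}
For fixed parameters, $A_T=O(\log T)$, so $R_T=O(\log T\log\log T)$.

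\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:count}.}
Build $V_t$ from the wasted rounds only. This makes $V_t$ smaller in the positive semidefinite order, so it can only increase $q_t$. The derivation of~\eqref{eq:det} applies to any sequence of feature pairs, and in particular to these $R_T$ pairs. Hence the original $q_t$ sum to at most $2p\log(1+x)$ over the wasted rounds, where $x=2R_T/(\lambda p)$.

Summing~\eqref{eq:wasted} now gives $x\le A_T\log(1+x)$. For $y\ge0$ we have $\log(1+y^2)\le y$, because the left side vanishes at zero and has derivative at most one. Thus $x\le A_T\sqrt x$, so $x\le A_T^2$. Substituting this back gives
\[
x\le A_T\log(1+A_T^2)\le2A_T\log(1+A_T),
\]
which is~\eqref{eq:count}. \qed

\end{document}
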